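# One more reading than noise sources identifies a non-linear dynamical system

Claude

*Autonomous unpublished manuscript*

## Abstract

Identifiability results for latent dynamical systems usually assume that the state can be computed from one observation or from a few. We determine when this is possible for a partially observed system whose process noise is also hidden. The system is driven by $m$ noise variables per step. Its state space may have any finite dimension, or infinite dimension if the dynamics are dissipative. For every such system and almost every smooth sensor, we prove that $m+1$ scalar readings per step (i) determine the realized states and noise almost surely, with error $\varepsilon^{1-\eta}$ from $O(\log 1/\varepsilon)$ past readings of precision $\varepsilon$, and (ii) identify the unknown transition function from finitely many noise regimes. For every smooth system in the class, $m$ readings do not suffice for (i). The number of readings needed per step is thus set by the noise and does not depend on the size of the state.

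## 1 Introduction

We study when partial measurements of a system determine its state, the hidden forces acting on it, and its law of motion. Take a cartpole as a running example. It has four state variables and is pushed by one force, and a video frame shows two positions but no velocity. A stirred fluid is an extreme case of the same situation, with infinitely many state variables, a few stirrers and perhaps one instrument.

**Identifiability.** Hızlı et al. (2024) identify the states, the process noise and the transition function of a latent system, building on Hyvärinen et al. (2019), Morioka et al. (2021) and Yao et al. (2022). They are motivated by partial observation, but their theorem needs an injective observation map and one noise variable for each state variable. The cartpole has neither. Recent work retains injectivity (Wang et al., 2026; Ye et al., 2026). Chen et al. (2024) assume instead that the state is a function of a window of observations. This leaves open when such a function exists.

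**Reconstruction of dynamical systems.** Without noise, delay embedding provides that function (Takens, 1981; Sauer et al., 1991). There are almost sure versions (Barański et al., 2020; Śpiewak, 2025) and versions for finite-dimensional attractors of PDEs (Robinson, 2005; Kalantarov et al., 2021). With noise, every step adds unknowns. The stochastic embedding theorem of Stark et al. (2003) recovers the state only when the noise sequence is given. So do the theorems on generic observability with more outputs than inputs (Gauthier and Kupka, 1996; Ammar and Vivalda, 2005). Gibson and Lamb (2025) treat hidden noise with finitely many values, and Garcia et al. (2026) address the estimation of drift and diffusion coefficients.

For unknown continuous inputs, the closest results are finite-dimensional. Busvelle and Gauthier (2003) recover one unknown function in a generic differential equation from three continuously recorded outputs. Martinelli (2022) gives a local test for a specified system. Generic linear systems with more outputs than inputs have causal inverses (Anderson and Deistler, 2008), and oversampling can supply the extra outputs (Tong et al., 1994).

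**Our contributions.** We show that the threshold of the linear theory holds globally for non-linear systems, including infinite-dimensional ones. The dynamics need not be generic, and the noise need not be small.

- **Theorem 1** is a Takens theorem for unobserved noise. If the readings outnumber the noise variables, they stably determine both the state and the noise.
- **Theorem 2** identifies the transition function from the distribution of these readings. It needs no injective observation map, full-rank noise or decomposed transition.
- **Theorem 3** shows that the threshold in Theorem 1 is exact for every smooth system.

## 2 A partially observed dynamical system framework

We first describe the model and the meaning of "almost every sensor". We then list the assumptions and state the results. All proofs are in Appendix A.

### 2.1 Generative model

States lie in a compact set $M\subset\ell^2$, and $\mathbb R^K$ is regarded as the first $K$ coordinates of $\ell^2$. The noise lies in $S=[-1,1]^m$, with $m\ge1$. A sensor $g:\ell^2\to\mathbb R^D$ records $J$ frames during each step:

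$$
\begin{aligned}
z_t&=f(z_{t-1},s_t) &&\text{(state transition)},\\
y_{tj}&=f_j(z_{t-1},s_t),\quad j=1,\dots,J &&\text{(state at frame } j\text{, with } f_J=f),\\
x_{tj}&=g(y_{tj}) &&\text{(reading)}.
\end{aligned}
$$

There are $DJ$ scalar readings per step. We collect them as $x_t=\varphi(z_{t-1},s_t)$ and compare readings in the maximum norm. The usual model $x_t=g(z_t)$ is the case $J=1$.

We require $f(M\times S)=M$, so every state has a past, and we write $Y=\bigcup_j f_j(M\times S)$. A *trajectory* is any sequence in $M\times S$ that obeys the transition equation.

**Almost every sensor.** For $i\ge1$, let $\mathcal N_i\subset Y$ be a smallest set such that every point of $Y$ is within $2^{-i}$ of it. Let $\chi$ be smooth, equal to $1$ on $[0,4]$ and to $0$ on $[9,\infty)$. Write $y^{(l)}$ for the $l$th coordinate of $y$, and set $y^{(0)}=1$. For $v\in\mathcal N_i$ and $l\ge0$, define

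$$
\psi_{ivl}(y)=\frac{\chi(4^i\|y-v\|^2)\,y^{(l)}}{2^{i^2}\,|\mathcal N_i|\,(l+1)^2},
\qquad
g=g_0+\sum_{i,v,l}\xi_{ivl}\,\psi_{ivl}.
\tag{1}
$$

The coefficients $\xi_{ivl}$ are uniform on $[-1,1]^D$, independent of each other and of the trajectory. The series and all its derivatives converge uniformly.

A statement holds for *almost every sensor* if, for every Lipschitz $g_0$, it holds with probability one for $g$. This is the notion of prevalence of Hunt et al. (1992). In particular, any sensor can be made good by an arbitrarily $C^\infty$-small perturbation. The sensor is drawn once and has no memory.

### 2.2 Identifiability theory

Throughout, $C$ and $c$ denote positive constants that may change from line to line.

**(A1) The noise moves the state.** There is $L$ such that, for all $j$,
$$
\|f_j(z,s)-f_j(z',s')\|\le L(\|z-z'\|+|s-s'|),\qquad
\|f_j(z,s)-f_j(z,s')\|\ge |s-s'|/L .
$$
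This replaces the bijective augmented transition of Hızlı et al. It allows a single force to drive any number of state variables.

**(A2) Dissipation.** There are $\theta\in(0,1)$ and $Q$ such that, for each $s$, every $E\subset M$ splits into $Q$ parts whose images under $f(\cdot,s)$ have diameter at most $\theta\operatorname{diam}E$. Also, $|y^{(l)}|\le C\exp(-c\,l^\gamma)$ on $Y$ for some $\gamma>0$.

In $\mathbb R^K$ this follows from (A1). In infinite dimension it is a standard squeezing and regularity condition, and it permits chaos.

**(A3) Distinct frames.** There is $\beta>0$ such that, for all $z$, $\rho>0$ and $i\ne j$, the set $\{s:\|f_i(z,s)-f_j(z,s)\|\le\rho\}$ has volume at most $C\rho^\beta$. The condition is empty when $J=1$.

**(A4) Continuous noise.** Given all earlier states and noise values, $s_t$ has a density bounded by a fixed constant. The noise may be autocorrelated, nonstationary and dependent on the state.

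The last two assumptions concern learning an unknown model.

**(A5) Noise regimes.** In each observed regime $u\in\{0,\dots,U\}$, the process $(z_t,s_t)_{t\in\mathbb Z}$ is *regular*. This means that it is stationary, $z_0$ has full support, and $s_t$ is independent of the past with a continuous positive density $q_u$. Moreover, the map $R=(q_u/q_0)_{u=1}^U$ is injective on $S$.

For example, $m+1$ regimes suffice: take $q_0$ uniform and $q_u\propto\exp(s^{(u)})$.

**(A6) Distribution matching with a causal encoder.** The learned model has a compact metric state space $\hat M$, a noise cube $\hat S$ of any dimension, and continuous maps $\hat f,\hat\varphi$. In each regime it is regular, with noise density $\hat q_u$, and its readings have the true law. Its variables $(\hat z_t,\hat s_t)$ are almost surely measurable functions of $x_{\le t}$.

Some condition like the last is necessary. A model could otherwise draw each noise value one step early and store it in the state.

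### 2.3 Main theoretical contribution

**Theorem 1 (Reconstruction of states and noise).** *Assume (A1)–(A4) and $DJ>m$. Fix a Lipschitz $g_0$ and $\eta\in(0,1)$. There are $A,C,c>0$ with the following property. Let $0<\varepsilon<1/2$, $\lambda=\log(1/\varepsilon)$ and $N=\lceil A\lambda\rceil$. With probability at least $1-C\exp(-c\lambda^{1/5})$ over the sensor (1) and the true trajectory, every trajectory $(z',s')$ whose readings are within $\varepsilon$ of $x_{-N+1},\dots,x_0$ satisfies*
$$
\|z'_0-z_0\|+|s'_0-s_0|\le\varepsilon^{1-\eta}.
$$
*If the true trajectory has an infinite past, then for almost every sensor it is almost surely the only trajectory on $t\le0$ with readings $x_{\le0}$.*

Thus any trajectory that fits the data is accurate, even if the measurement errors are adversarial.

The proof rests on a count. At resolution $r$, a wrong trajectory at distance $d$ from the true one has about $(d/r)^m$ continuations per step. Each fits the new readings with probability about $(r/d)^{DJ}$. Two obstacles prevent a direct use of this count: the initial state has infinitely many unknowns, and a wrong trajectory can follow the true one closely for most of the window. We overcome both by choosing the window and the resolution separately for each wrong trajectory.

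Theorem 1 shows that the true model has a causal encoder. We can therefore regard both the true and the learned variables as functions of the same readings.

**Theorem 2 (Identifiability of the transition function).** *Assume (A1)–(A3), (A5), $DJ>m$, and that every $f(\cdot,s)$ is injective. For almost every sensor, the following hold for every learned model satisfying (A6).*

*(a) There are continuous surjections $h:\hat M\to M$ and $k:\hat S\to S$ such that $z_t=h(\hat z_t)$ and $s_t=k(\hat s_t)$ almost surely in each regime. For all $\hat z,\hat s$,*
$$
h(\hat f(\hat z,\hat s))=f(h(\hat z),k(\hat s)),\qquad
\hat\varphi(\hat z,\hat s)=\varphi(h(\hat z),k(\hat s)).
\tag{2}
$$

*(b) The map $k$ is a homeomorphism if $\hat R=(\hat q_u/\hat q_0)_u$ is injective. The map $h$ is a homeomorphism if distinct learned states have distinct responses $\hat\varphi(\hat z,\cdot)$.*

*(c) Suppose that all $q_u,\hat q_u$ are smooth product densities and that $\hat R$ is an injective immersion. Write $\log R_u(s)=\sum_i\zeta_{ui}(s^{(i)})$. If the vectors $(\zeta'_{u1},\dots,\zeta'_{um},\zeta''_{u1},\dots,\zeta''_{um})$, $1\le u\le U$, span $\mathbb R^{2m}$ at every $s$, then $k$ is a permutation followed by invertible element-wise maps.*

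By iterating (2), the learned model gives the correct response to any noise sequence, from any state and over any horizon. The span condition in (c) is the usual sufficient variability assumption. It now involves $m$ and not the dimension of the state.

**Theorem 3 (The threshold is exact).** *Assume (A1)–(A3), a regular process, and that each $\partial_sf_j$ exists and is jointly continuous. Consider any $C^1$ sensor if $DJ<m$, or any sensor in a certain nonempty $C^1$-open set if $DJ=m$. Then neither $s_1$ nor $z_1$ is almost surely a measurable function of $x_1$ and the entire hidden past $(z_t,s_t)_{t\le0}$.*

For each such system, almost every sensor therefore permits causal reconstruction **if and only if $DJ\ge m+1$**.

## 3 Examples

### 3.1 Finite-dimensional systems

In finite dimension, a finite window gives exact recovery.

**Proposition 4.** *Assume (A1), (A2), (A4), $J=1$ and $D>m$. Suppose that $M$ can be covered by $Cr^{-K}$ sets of diameter $r$ for every $r\le1$. If $T>(K-m)/(D-m)$, then for almost every sensor, $x_1,\dots,x_T$ almost surely determine $z_T$.*

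This derives a recovery function of the kind assumed by Chen et al. (2024). For the dimensions of the cartpole, $K=4$, $m=1$ and $D=2$, four frames suffice.

### 3.2 A system with fading memory

Let $m=J=1$, $M=\prod_{l\ge1}[-2^{1-l},2^{1-l}]$ and $f(z,s)=(s,z/2)$, with stationary independent uniform noise. Assumptions (A1)–(A4) hold, so two generic readings per step reconstruct this infinite-dimensional state.

The example also shows that the logarithmic window is optimal. Fix any sensor and divide the possible readings of $n$ steps into $(C/\varepsilon)^{Dn}$ cubes of side $\varepsilon$. Within one cube, the trajectories satisfying the conclusion of Theorem 1 have final states within $\varepsilon^{1-\eta}$ of each other. For small $\varepsilon$, their probability is at most $\prod_l\min(1,2^{l}\varepsilon^{1-\eta})\le e^{-c\lambda^2}$. The total probability of success is at most $\exp(Cn\lambda-c\lambda^2)$, which forces $n\ge c\lambda$.

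### 3.3 A fluid with unknown forcing

Let $\Phi_\tau$ be the unforced Navier–Stokes flow on the two-dimensional torus, acting on mean-zero, divergence-free velocity fields. Let $e_1,\dots,e_m$ be linearly independent trigonometric polynomial fields of this kind. The randomly kicked fluid is
$$
f_j(z,s)=\Phi_{j/J}\Big(z+\sum_i s^{(i)}e_i\Big),
$$
and $M$ is the closure of the states reachable from rest.

**Corollary 5.** *For every viscosity $\nu>0$ and all such $e_i$, Theorems 1–3 apply to this system under their stated assumptions on the noise and the learned model. In particular, one generic scalar sensor read $m+1$ times per kick almost surely determines the velocity field and every kick.*

For comparison, Kalantarov et al. (2021) obtain one determining functional when the force is fixed and steady. Martinez (2022) recovers an unknown force from sufficiently many Fourier modes observed continuously in time.

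## 4 Discussion

For generic sensors, hidden process noise prevents causal state reconstruction only when it has at least as many components as there are readings per step. Above that threshold, the recoverability assumed in temporal representation learning is a theorem, and noise regimes identify the transition function.

The results have limits. The noise is bounded, and a prescribed sensor, such as a point probe, may be exceptional. The constants depend on the system, and we give no efficient fitting algorithm. States are identified up to a homeomorphism and not coordinate by coordinate. This cannot be improved under (A6), which is invariant under changes of state coordinates. Finally, Theorem 3 concerns realized trajectories. It does not exclude identifying a model from fewer readings while its states remain uncertain.

## References

- Ammar, S. and Vivalda, J.-C. (2005). On the genericity of the observability of controlled discrete-time systems. *ESAIM COCV* 11.
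- Anderson, B. D. O. and Deistler, M. (2008). Properties of zero-free transfer function matrices. *SICE JCMSI* 1.
- Barański, K., Gutman, Y. and Śpiewak, A. (2020). A probabilistic Takens theorem. *Nonlinearity* 33.
- Bardos, C. and Tartar, L. (1973). Sur l'unicité rétrograde des équations paraboliques et quelques questions voisines. *Arch. Ration. Mech. Anal.* 50.
- Busvelle, E. and Gauthier, J.-P. (2003). On determining unknown functions in differential systems, with an application to biological reactors. *ESAIM COCV* 9.
- Chen, G. et al. (2024). CaRiNG: Learning temporal causal representation under non-invertible generation process. *ICML*.
- Chepyzhov, V. and Vishik, M. (2002). *Attractors for Equations of Mathematical Physics*. AMS.
- Foias, C. and Temam, R. (1989). Gevrey class regularity for the solutions of the Navier–Stokes equations. *J. Funct. Anal.* 87.
- Garcia, C. et al. (2026). From the stochastic embedding sufficiency theorem to a superspace diffusion framework. arXiv:2603.20423.
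- Gauthier, J.-P. and Kupka, I. (1996). Observability for systems with more outputs than inputs and asymptotic observers. *Math. Z.* 223.
- Gibson, E. and Lamb, J. (2025). Learning iterated function systems from time series of partial observations. arXiv:2508.13794.
- Hızlı, Ç., Yıldız, Ç., Bethge, M., John, S. T. and Marttinen, P. (2024). Identifying latent state transition in non-linear dynamical systems. arXiv:2406.03337.
- Hunt, B. and Kaloshin, V. (1999). Regularity of embeddings of infinite-dimensional fractal sets into finite-dimensional spaces. *Nonlinearity* 12.
- Hunt, B., Sauer, T. and Yorke, J. (1992). Prevalence. *Bull. AMS* 27.
- Hyvärinen, A., Sasaki, H. and Turner, R. (2019). Nonlinear ICA using auxiliary variables and generalized contrastive learning. *AISTATS*.
- Kalantarov, V., Kostianko, A. and Zelik, S. (2021). Determining functionals and finite-dimensional reduction for dissipative PDEs revisited. arXiv:2111.04125.
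- Kuksin, S. and Shirikyan, A. (2012). *Mathematics of Two-Dimensional Turbulence*. Cambridge.
- Martinelli, A. (2022). Nonlinear unknown input observability and unknown input reconstruction. arXiv:2201.07610.
- Martinez, V. (2022). On the reconstruction of unknown driving forces from low-mode observations in the 2D Navier–Stokes equations. arXiv:2208.00541.
- Morioka, H., Hälvä, H. and Hyvärinen, A. (2021). Independent innovation analysis for nonlinear vector autoregressive process. *AISTATS*.
- Robinson, J. (2005). A topological delay embedding theorem for infinite-dimensional dynamical systems. *Nonlinearity* 18.
- Sauer, T., Yorke, J. and Casdagli, M. (1991). Embedology. *J. Stat. Phys.* 65.
- Śpiewak, A. (2025). On the regularity of time-delayed embeddings with self-intersections. arXiv:2505.06712.
- Stark, J., Broomhead, D., Davies, M. and Huke, J. (2003). Delay embeddings for forced systems II: Stochastic forcing. *J. Nonlinear Sci.* 13.
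- Takens, F. (1981). Detecting strange attractors in turbulence. *Lecture Notes in Math.* 898.
- Temam, R. (1997). *Infinite-Dimensional Dynamical Systems in Mechanics and Physics*. Springer.
- Tong, L., Xu, G. and Kailath, T. (1994). Blind identification and equalization based on second-order statistics. *IEEE Trans. Inf. Theory* 40.
- Wang, Y. et al. (2026). Disentangling continuous-time latent dynamics. arXiv:2606.28228.
- Yao, W., Chen, G. and Zhang, K. (2022). Temporally disentangled representation learning. *NeurIPS*.
- Ye, Y. et al. (2026). Meta-iLaD: Identifiable latent dynamics via meta-learning of dynamics environments. arXiv:2610.27180.

## A Identifiability theory

### A.1 Two estimates

Combining a covering bound with a small-ball bound is the method of Sauer et al. (1991) and Hunt and Kaloshin (1999). Fixing the true trajectory before drawing the sensor follows Barański et al. (2020). Entropy bounds like Lemma 1(b) are classical for forced dissipative systems (Chepyzhov and Vishik, 2002).

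**Lemma 1.** *Assume (A1) and (A2), and put $\theta'=(1+\theta)/2$.*

*(a) Let $E\subset M$ and $S'\subset S$ have diameters at most $r$ and $r'$. Then $E\times S'$ splits into at most $C(1+r'/r)^m$ cells. The image of each cell has diameter at most $\theta'r$ under $f$, and at most $Cr$ under every $f_j$.*

*(b) For $r\le1/2$, both $M$ and $Y$ can be covered by $\exp(C\log^2(1/r))$ sets of diameter at most $r$.*

*Proof.* Split $S'$ into $C(1+r'/r)^m$ pieces of diameter at most $(1-\theta)r/(4L)$. Choose a point $s^*$ in each piece, and split $E$ by applying (A2) at $s^*$. By (A1), the $f$-image of a resulting cell has diameter at most $\theta r+(1-\theta)r/2=\theta' r$. The bound for $f_j$ also follows from (A1).

Let $n(r)$ be the least number of sets of diameter at most $r$ covering $M$. Since $M=f(M\times S)$, part (a) gives $n(\theta'r)\le Cr^{-m}n(r)$ for $r\le1$. Iteration proves (b) for $M$. The set $Y$ is a finite union of Lipschitz images of $M\times S$. ∎

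**Lemma 2.** *Assume (A1) and (A2), and let $\rho,\delta\in(0,1/2]$. Take finitely many pairs $\{y_a,y'_a\}\subset Y$ with $\delta_a:=\|y_a-y'_a\|\ge\delta$. Suppose that points in different pairs are at least $\rho$ apart. Then, for every $r>0$,*
$$
\mathbb P\big(|g(y_a)-g(y'_a)|\le r\text{ for all }a\big)\le\prod_a\Big(\frac{\Theta r}{\delta_a}\Big)^D,
\qquad
\Theta=e^{C\log^2(1/\rho)}\big(2+\log(1/\delta)\big)^C .
$$
*The constant does not depend on the number of pairs.*

*Proof.* For each $a$, we find a function $\psi_a$ in (1) that vanishes on all other pairs and satisfies
$$
|\psi_a(y_a)-\psi_a(y'_a)|\ge\delta_a/\Theta.
\tag{3}
$$
Let $i$ be the least integer with $2^{-i}\le\rho/4$. By Lemma 1(b), the factors $2^{i'^2}|\mathcal N_{i'}|$ for $i'\le i+2$ are at most $e^{C\log^2(1/\rho)}$.

Suppose first that $\delta_a\le2^{-i}$. Choose $v\in\mathcal N_i$ within $2^{-i}$ of $y_a$. Its cutoff equals $1$ at $y_a$ and $y'_a$, and $0$ on the other pairs. By (A2), there is $l_0\le C(2+\log(1/\delta))^{1/\gamma}$ such that the coordinates beyond $l_0$ of any point of $Y$ have total norm at most $\delta/4$. Hence some coordinate $1\le l\le l_0$ of $y_a-y'_a$ has modulus at least $\delta_a/(2\sqrt{l_0})$. Take $\psi_a=\psi_{ivl}$.

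If $\delta_a>2^{-i}$, choose $v\in\mathcal N_{i+2}$ within $2^{-i-2}$ of $y_a$. Its cutoff equals $1$ at $y_a$, and $0$ at $y'_a$ and on the other pairs. Take $\psi_a=\psi_{i+2,v,0}$. Then (3) holds because $\delta_a\le\operatorname{diam}Y$.

The functions $\psi_a$ are distinct. Condition on all coefficients except theirs. The event for pair $a$ now involves only the coefficient of $\psi_a$. It confines each of its $D$ coordinates to an interval of length at most $2\Theta r/\delta_a$. Independence gives the product bound. ∎

### A.2 Proof of Theorem 1: Reconstruction of states and noise

It suffices to prove the bound $\|z'_0-z_0\|\le\varepsilon^{1-3\eta}$ for every $\eta\in(0,1/3)$ and all large $\lambda$. Indeed, we may apply it at times $0$ and $-1$ with a smaller $\eta$, and use the consequence of (A1)
$$
|s'_0-s_0|\le L\|z'_0-z_0\|+L^2\|z'_{-1}-z_{-1}\|.
$$
Bounded values of $\lambda$ are absorbed in the constant $C$.

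We call another trajectory on $-N\le t\le0$ a *competitor*. It *fits* if its readings are within $\varepsilon$ of the true ones. Frames are indexed by $a=(t,j)$, with $-N<t\le0$. The failure event is the projection of a $\sigma$-compact set, so it is measurable.

**Step 1: Separating the frames.** Put $\sigma=\exp(-\lambda^{1/5})$. Consider two true frames in different steps, and condition on everything before the later step. By (A1), the noise values that bring the frames within $\sigma$ form a set of diameter at most $2L\sigma$. By (A4), this set has probability at most $C\sigma^m$. For two frames in the same step, (A3) and (A4) give $C\sigma^\beta$.

So, outside probability $CN^2\sigma^{\min(1,\beta)}$, all true frames are at least $\sigma$ apart. Fix such a true trajectory. All remaining probabilities refer to the sensor.

Apply Lemma 2 to one pair of true frames at a time, with $\rho=1/2$, $\delta=\sigma$ and $r=\sigma^2$. Outside probability $CN^2\lambda^C\sigma$, the readings of distinct true frames differ by more than $\sigma^2$. The sensors (1) have a common Lipschitz bound $L_g$. For a fitting competitor, points from different pairs $\{y_a,y'_a\}$ are then at distance at least
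$$
(\sigma^2-2\varepsilon)/L_g\ge\sigma^3 .
$$
Call a competitor *separated* if its pairs are $\sigma^3$ apart in this sense. This property does not involve the sensor.

Both exceptional probabilities are at most $C\exp(-c\lambda^{1/5})$. It remains to bound the unconditional probability that some separated competitor with $\|z'_0-z_0\|>\varepsilon^{1-3\eta}$ fits. We will use Lemma 2 with $\rho=\sigma^3$ and $\delta=\varepsilon$, for which
$$
\log\Theta\le C\lambda^{2/5}.
\tag{4}
$$

**Step 2: Choosing a window and a resolution.** Put $\varepsilon_i=\varepsilon^{1-i\eta}$ for $i=1,2,3$, and $d_\tau=\|z'_{-\tau}-z_{-\tau}\|$. Let $n_i$ be the least $\tau\le N$ with $d_\tau\le\varepsilon_i$, or $N$ if there is none. Since $d_0>\varepsilon_3$,
$$
1\le n_3\le n_2\le n_1\le N.
$$
For a resolution $r$ and a window length $n$, define $G=\sum_{0\le\tau<n}\log^+(d_\tau/r)$. Every competitor under consideration has one of two types.

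*Type I: $n_1=N$.* Take $(r,n)=(\varepsilon,N)$. Every term of $G$ is at least $\eta\lambda$, so
$$G\ge G_*:=\eta\lambda N.$$

*Type II: $n_1<N$.* Since $n_1/n_3\le N$, we have $n_i\le\sqrt N\,n_{i+1}$ for $i=1$ or $i=2$. Take $(r,n)=(\varepsilon_i,n_i)$. The first $n_{i+1}$ terms of $G$ are at least $\eta\lambda$, so
$$
d_n\le r,\qquad G\ge G_*:=\eta\lambda n/\sqrt N .
$$

**Step 3: Counting competitors.** Fix the type, $r$ and $n$. The *profile* of a competitor consists of the integers
$$
p_a=\big\lfloor\log^+(\|y'_a-y_a\|/r)\big\rfloor
$$
for the frames of the last $n$ steps. There are at most $(2\lambda+1)^{Jn}$ profiles. The last frame of each step is the state, so the profiles that occur satisfy $\sum_ap_a\ge G_*-n$.

Fix a profile. Let $\mathcal F$ be the set of separated competitors with this type, resolution, window and profile. It does not depend on the sensor. We claim that $\mathcal F$ splits into at most
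$$
I\,C^n\exp\Big(m\sum_t\min_jp_{tj}\Big)
\tag{5}
$$
classes, within each of which every frame of the last $n$ steps varies by at most $Cr$. Here $I=e^{C\lambda^2}$ for type I, and $I=1$ for type II.

First divide the competitors into $I$ classes in which $z'_{-n}$ varies by at most $2r$. This uses Lemma 1(b) for type I and $d_n\le r$ for type II.

Suppose inductively that $z'_{t-1}$ varies by at most $2r$ in a class. Let $j$ minimize $p_{tj}$. For two members of the class, the frames $(t,j)$ are both within $re^{p_{tj}+1}$ of $y_{tj}$. By (A1), their noise values satisfy
$$
|s'_t-s''_t|/L\le 2re^{p_{tj}+1}+2Lr .
$$
Lemma 1(a) therefore splits the class into at most $Ce^{mp_{tj}}$ subclasses. In each, $z'_t$ varies by at most $2r$ and the frames of step $t$ vary by at most $Cr$. The resolution is preserved from one step to the next, and (5) follows.

**Step 4: The probability of a fit.** Choose one representative in every nonempty class. If any member fits, the representative matches the readings of the last $n$ steps within $Cr$, because $\varepsilon\le r$. Apply Lemma 2 to its frames with $p_a\ge1$. The probability of this match is at most
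$$
(C\Theta)^{DJn}\exp\Big(-D\sum_ap_a\Big).
$$
Since $DJ\ge m+1$, each step satisfies
$$
D\sum_jp_{tj}-m\min_jp_{tj}\ \ge\ \Big(D-\frac mJ\Big)\sum_jp_{tj}\ \ge\ \frac1J\sum_jp_{tj}.
$$
Multiply by (5), sum over profiles and use (4). For the fixed type, $r$ and $n$, the probability of a fit is at most
$$
I\exp\big(Cn\lambda^{2/5}-G_*/J\big),
\tag{6}
$$
where the constants do not depend on $A$.

For type I, (6) equals $\exp(C\lambda^2+CN\lambda^{2/5}-\eta\lambda N/J)$. Choose $A$ so large that this is at most $e^{-\lambda^2}$ for large $\lambda$.

For type II, $G_*\ge cn\sqrt\lambda$, so (6) is at most $e^{-cn\sqrt\lambda}$ for large $\lambda$. Summing over $n\ge1$ and the two resolutions gives $Ce^{-c\sqrt\lambda}$. Together with Step 1, this proves the estimate.

Finally, apply the Borel–Cantelli lemma along $\lambda\in\mathbb N$ at each time $t\le0$. Almost surely, every trajectory with exactly the true readings equals the true trajectory. Fubini's theorem gives the statement for almost every sensor. ∎

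### A.3 Proof of Theorem 2: Identifiability of the transition function

**Lemma 3.** *Assume (A1), (A2) and that every $f(\cdot,s)$ is injective. For almost every sensor, the map $z\mapsto\varphi(z,\cdot)$ is injective on $M$.*

*Proof.* It suffices to treat pairs with $\|z-z'\|\ge\delta_0$, for each rational $\delta_0>0$. By compactness, there is $\delta\in(0,1/2]$ such that $\|f(z,s)-f(z',s)\|\ge\delta$ for all these pairs and all $s$. For large $n$, Lemma 1(b) gives an $e^{-n}$-net in this set of pairs with at most $e^{Cn^2}$ elements.

For each element $(z,z')$ of the net, choose $n^2$ noise values $s_a$ such that the pairs $\{f(z,s_a),f(z',s_a)\}$ are $n^{-3}$ apart. They can be chosen successively, because each choice excludes four subsets of $S$ of diameter at most $2Ln^{-3}$.

If some pair of states has identical responses, then some element of the net has responses within $Ce^{-n}$ at all its chosen noise values. In Lemma 2 we now have $\log\Theta=O(\log^2n)$. The probability is therefore at most $\exp(Cn^2-n^3/2)$, which tends to zero. ∎

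Fix a sensor for which Lemma 3 holds and the uniqueness in Theorem 1 holds in every regime. Here (A4) follows from (A5). The choice does not depend on the learned model.

Let $\Omega$ and $\hat\Omega$ be the spaces of true and learned trajectories on $t\le0$. They are compact in the product topology, and the maps to reading sequences are continuous. The reading sequences with exactly one preimage in $\Omega$ form a Borel set on which the inverse is continuous. Thus the true model has a measurable causal encoder.

Each regime has full support in $\hat\Omega$. Indeed, a finite piece of a trajectory is a continuous function of an initial state and independent noise values, all with full support.

**Step 1: The two models predict alike in every regime.** Consider the relation between a true and a learned state
$$
\varphi(z,\cdot)_\#q_u=\hat\varphi(\hat z,\cdot)_\#\hat q_u ,
\tag{7}
$$
where $\#$ denotes the image measure. It defines a closed subset of $M\times\hat M$. In regime $u$ it holds almost surely at $(z_0,\hat z_0)$, since both sides are the conditional law of $x_1$ given $x_{\le0}$.

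We show that it also holds almost surely in any other regime $v$. This needs an argument, because the regimes can have mutually singular laws on infinite pasts.

In regime $v$, the learned past $\hat\omega$ almost surely shares its readings with exactly one $\omega\in\Omega$. By full support of regime $u$, there are $\hat\omega_n\to\hat\omega$ and $\omega_n\in\Omega$ with equal readings, whose final states satisfy (7). Every limit point of $\omega_n$ has the readings of $\hat\omega$, and hence equals $\omega$. Compactness gives $\omega_n\to\omega$, and (7) passes to the limit.

**Step 2: Identifying the noise.** We compare likelihood ratios between regimes, as in Hyvärinen et al. (2019) and Morioka et al. (2021).

Work in regime $v$ and fix a typical past. The causal encoder gives a measurable function $e$ with $e(\varphi(z_0,s))=s$ for almost every $s$. The density of $\varphi(z_0,\cdot)_\#q_u$ relative to $\varphi(z_0,\cdot)_\#q_v$ is therefore $(q_u/q_v)\circ e$. The same holds for the learned model. By Step 1, the two models describe the same two measures. Evaluating the density at $x_1$ gives
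$$
\frac{q_u(s_1)}{q_v(s_1)}=\frac{\hat q_u(\hat s_1)}{\hat q_v(\hat s_1)}\quad\text{almost surely, for every }u.
$$
Hence $R(s_1)=\hat R(\hat s_1)$. Taking supports gives $R(S)=\hat R(\hat S)$. Since $R$ is a continuous injection of a compact set, $k=R^{-1}\circ\hat R$ is a continuous surjection. It does not depend on $v$, and $s_1=k(\hat s_1)$.

**Step 3: Identifying the state and the transition.** We now have $\varphi(z_0,k(\hat s_1))=\hat\varphi(\hat z_0,\hat s_1)$ almost surely. The noise $\hat s_1$ has full support. It is independent of $x_{\le0}$, and hence of $(z_0,\hat z_0)$. By continuity,
$$
\varphi(z_0,k(\cdot))=\hat\varphi(\hat z_0,\cdot)\quad\text{on all of }\hat S,\text{ almost surely.}
\tag{8}
$$
Define $O(z)=\varphi(z,k(\cdot))$ and $\hat O(\hat z)=\hat\varphi(\hat z,\cdot)$. These are continuous maps into $C(\hat S,\mathbb R^{DJ})$. The map $O$ is injective, by Lemma 3 and the surjectivity of $k$. Taking supports in (8) gives $O(M)=\hat O(\hat M)$.

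Thus $h=O^{-1}\circ\hat O$ is a continuous surjection satisfying the second identity in (2). By (8) and stationarity, $z_t=h(\hat z_t)$ almost surely. Consequently,
$$
h(\hat f(\hat z_0,\hat s_1))=z_1=f(h(\hat z_0),k(\hat s_1)).
$$
Full support and continuity extend this identity to all of $\hat M\times\hat S$. This proves (a). Part (b) follows from the formulas for $h$ and $k$, since a continuous bijection of compact metric spaces is a homeomorphism.

**Step 4: Separating the noise components.** This step is the standard argument of Hyvärinen et al. (2019). The span condition makes $R$ an immersion. By (b) and invariance of domain, the two cubes have the same dimension and $k$ matches their interiors. There it is a diffeomorphism, since $R$ and $\hat R$ are smooth embeddings.

The function $\sum_i\zeta_{ui}\circ k_i=\log\hat R_u$ is a sum of functions of single coordinates. For $a\ne b$, its mixed derivative gives
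$$
\sum_i\big(\zeta''_{ui}\,\partial_ak_i\,\partial_bk_i+\zeta'_{ui}\,\partial_a\partial_bk_i\big)=0\quad\text{for all }u.
$$
The span condition forces $\partial_ak_i\,\partial_bk_i=0$. The invertible matrix $Dk$ therefore has exactly one nonzero entry in each row and column. Their positions are constant on the connected open cube, which proves (c). ∎

### A.4 Proof of Theorem 3: The threshold is exact

By (A1), $s_1$ is a continuous function of $(z_0,z_1)$, so it suffices to treat $s_1$. If $s_1$ could be recovered, Fubini's theorem would make $\varphi(z,\cdot)$ injective on a subset of $S$ of full volume, for almost every $z$. We contradict this in both cases.

Let $DJ<m$. For any $z$, choose an open set on which $\partial_s\varphi(z,\cdot)$ attains its largest rank. This rank is less than $m$. By the constant rank theorem, in suitable local $C^1$ coordinates the map ignores one variable. By Fubini's theorem, it is not injective on any set of full volume.

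Let $DJ=m$, and fix $z^*\in M$. By (A1) and (A3), there are interior points $s,s'$ such that the $2J$ frames $f_j(z^*,s)$ and $f_j(z^*,s')$ are distinct. Each $\partial_sf_j$ is injective. Using disjoint smooth cutoffs, choose $g$ that vanishes at these frames, with $Dg\,\partial_sf_j$ equal there to the $j$th block of $D$ rows of the $m\times m$ identity.

Then $\varphi(z^*,\cdot)$ has value $0$ and derivative the identity at both $s$ and $s'$. For all $C^1$-close sensors and all $z$ near $z^*$, the inverse function theorem gives two disjoint open subsets of $S$ that are mapped diffeomorphically onto the same ball. Diffeomorphisms preserve null sets, so injectivity on a set of full volume fails. These states $z$ have positive probability, by full support.

If $g_0$ lies in this open set of sensors, so does (1) with positive probability. Reconstruction therefore does not hold for almost every sensor. ∎

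### A.5 Proofs for the examples

**Proof of Proposition 4.** As in Step 1 of Section A.2, the true readings $x_1,\dots,x_T$ are almost surely distinct. Consider a competitor with these readings and $z'_T\ne z_T$. Let $n\le T$ be the number of consecutive final times in $\{1,\dots,T\}$ at which its state is wrong. The corresponding $n$ pairs consist of $2n$ distinct points. By a countable union, we may fix $n$ and require these points to be at least $\delta$ apart.

If $n<T$, this part of the competitor starts from the true $z_{T-n}$ and is a Lipschitz function of $n$ noise vectors. If $n=T$, it is a Lipschitz function of $z'_1$ and $T-1$ noise vectors. The competitors thus fall into $O(r^{-mn})$ or $O(r^{-K-m(T-1)})$ classes of diameter $r$. Both numbers are $o(r^{-Dn})$. By Lemma 2 applied to a representative, a class contains an exact fit with probability $O(r^{Dn})$. Let $r\to0$. ∎

**Proof of Corollary 5.** Identify the velocity space with $\ell^2$ through the eigenbasis of the Stokes operator $\mathcal A$, whose $l$th eigenvalue is comparable to $l$. We use the following standard facts for $0<\tau\le1$ (Temam, 1997; Kuksin and Shirikyan, 2012; for the third, Foias and Temam, 1989).

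1. $\|\Phi_\tau v\|\le e^{-c\tau}\|v\|$.
2. $\Phi_\tau$ is continuously differentiable, and is Lipschitz from $L^2$-bounded sets into $H^1$.
3. For fixed $\tau$, $|(\Phi_\tau v)^{(l)}|\le Ce^{-c\sqrt l}$ uniformly on $L^2$-bounded sets.
4. Solutions with initial data bounded in $H^3$ remain bounded in $H^3$ up to time $1$.

By facts 1 and 3, $M$ is compact and bounded in $H^3$, and $Y$ has the coordinate decay required in (A2). The set $f(M\times S)$ is compact, lies in $M$ and contains every reachable state. Hence it equals $M$.

Fact 2 gives the upper bound in (A1) and the differentiability needed for Theorem 3. It also places $f(E,s)$ in an $H^1$-ball of radius $C\operatorname{diam}E$. The unit ball of $H^1$ is precompact in $L^2$, so scaling proves the rest of (A2).

For the lower bound in (A1), we use the Dirichlet quotient argument of Bardos and Tartar (1973). Let $w$ be the difference of two solutions started from kicked states. By fact 4,
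$$
\dot w+\nu\mathcal Aw=b,\qquad \|b\|\le C\|\mathcal A^{1/2}w\|.
$$
While $w\ne0$, the quotient $\Lambda=\|\mathcal A^{1/2}w\|^2/\|w\|^2$ satisfies
$$
\dot\Lambda=\frac{2\langle\mathcal Aw-\Lambda w,b\rangle-2\nu\|\mathcal Aw-\Lambda w\|^2}{\|w\|^2}\le\frac{\|b\|^2}{2\nu\|w\|^2}\le C\Lambda,
\qquad
\frac{d}{d\tau}\log\|w\|\ge-C\Lambda .
$$
Hence $\|w(\tau)\|\ge e^{-C\Lambda(0)}\|w(0)\|$ for $\tau\le1$. This shows that $f(\cdot,s)$ is injective. When only the kicks differ, $w(0)$ lies in the span of the $e_i$. Then $\Lambda(0)$ is uniformly bounded, which gives the lower bound in (A1).

For $i<j$, fact 1 gives $\|f_i-f_j\|\ge(1-e^{-c/J})\|f_i\|$. By (A1), the set of $s$ with $\|f_i(z,s)\|\le C\rho$ has diameter at most $C\rho$. This proves (A3) with $\beta=m$.

Finally, for independent kicks with a continuous positive density, a stationary law exists because $M$ is compact. Its support is closed and is mapped into itself by every $f(\cdot,s)$. Repeating $s=0$ shows that the support contains the rest state, and hence all of $M$. The stationary process is therefore regular. ∎
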